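# ROBUST AGENTS REVEAL WHAT NO RANDOM WALK CAN SEE: THE HIDDEN-STATE INFORMATION IN WORST-CASE BEHAVIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Must an agent whose goals mention only observations and actions reveal anything about hidden states? Anonymous (2026) shows that it need reveal only the random-walk law, provided that one policy can be optimal from every hidden start. We show that this proviso forces a finite communicating model to be deterministic or Markov in its observations, and we answer the question without it. Call an agent *robust* if, for each finite goal, it maximizes its worst-case success probability over the hidden starts consistent with its first observation. Such agents always exist. On all finite communicating models, the information they must reveal is exactly the *start polytopes*, the convex hulls of the controlled laws of those starts. At additive loss $\delta<1/2$, first actions determine these polytopes to within $O(\sqrt\delta\log(1/\delta))$ in total variation, uniformly over models and horizons. The exponent $1/2$ is optimal. For any state-dependent emission law and almost every transition kernel, the polytopes determine the entire hidden model up to relabeling, among models with no more states. This includes models that no amount of interaction identifies. For almost every kernel, the same identification holds for agents that minimize the original relative loss.

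## 1 INTRODUCTION

> "Nature loves to hide."
> Heraclitus, fragment B123

A capable goal-conditioned agent discloses the transition probabilities of a fully observed environment (Richens et al., 2025). Cifuentes (2026) extends this to partial observation by letting goals mention hidden states, and asks which transitions remain recoverable when goals mention only observations and actions. The known general answers stop at the observable process. Goyal & Yadav (2026) recover observable predictions from an agent that is competent under one initial distribution. Anonymous (2026) requires competence from every hidden start. In the absence of a state cap, the guaranteed information is then exactly the *random-walk law* $J$, the stationary law of observations and uniformly random actions.

That characterization concerns *admissible* models, in which one policy is optimal, or nearly so, from all hidden starts at once. Admissibility removes most of what makes partial observation difficult. Unless a communicating model is deterministic, exact admissibility makes its observations Markov. Admissibility at any loss below one half already excludes a hidden bit that can be held fixed and read repeatedly through a noisy sensor (Proposition 2.3). When the right action depends on the hidden state, an agent has to compromise between starts. We show that the compromise exposes them.

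Consider two clinics in which each of two treatments, $\mathsf a$ and $\mathsf b$, cures half of the patients. Each patient is treated once. In the first clinic the treatments cure the same half, and in the second they cure complementary halves. No sequence of trials distinguishes the clinics. Now give an agent this goal: cure the present patient, or give that patient $\mathsf b$ and cure the next one. An agent that guards against the present patient's hidden type never chooses $\mathsf a$ in the first clinic. In the second it chooses $\mathsf a$ with probability $1/3$. Its first action reveals a fact absent from all the data.

We study two forms of competence that can be met in every finite model. A *robust* agent maximizes its worst-case success probability over hidden starts. A *least-loss* agent keeps the relative loss used by Cifuentes (2026) and Anonymous (2026), and makes it as small as each goal permits.

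**Theorem A (The information guaranteed by robustness, informal).** *Consider finite communicating models with common visible labels, and finite goals on observations and actions.*

1. *A quantity is recoverable from every exactly robust agent if and only if it is a function of the start polytopes.*
2. *At additive loss $\delta<1/2$, first actions determine these polytopes to within $O(\sqrt\delta\log(1/\delta))$, with an absolute constant. The exponent cannot be improved.*
3. *Fix an emission law that depends on the state. For almost every transition kernel, the first actions of an exactly robust agent, or of an exact least-loss agent, determine all transition and emission probabilities up to relabeling, among models with no more states.*

Theorems 3.1 and 3.3 and Proposition 3.4 give the first two parts. Theorems 5.1 and 5.3 give the third. For deterministic emissions and no redundant states, Corollary 5.2 says exactly which individual transitions a robust agent must reveal.

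The proof has three steps. First, the environment's own noise turns Boolean goals into arbitrary payoffs. Second, first-action probabilities are slopes of the worst-case value, so integrating them recovers that value. Third, worst-case values locate the hidden starts. The last step is delicate because a goal cannot dictate how the agent randomizes. A weak-type martingale inequality overcomes this at a logarithmic cost, independently of the horizon. The last two steps apply to arbitrary compact convex sets of environments (Theorem 4.1).

## 2 MODELS, GOALS, AND COMPETENCE WITHOUT ADMISSIBILITY

A model $M=(S,\mathcal A,P,\mathcal O,\Omega)$ has finitely many states, actions and observations, with $|\mathcal A|\ge2$. State $s$ emits $o$ with probability $\Omega(o\mid s)$. Independently of that emission, action $a$ moves it according to $P_a(s,\cdot)$. The model is *communicating* if every state can be reached from every other with positive probability. Compared models share $\mathcal A$ and $\mathcal O$ but may differ in size. We take $\mathcal O$ to contain only labels that occur, so that each set $S_o=\{s:\Omega(o\mid s)>0\}$ is nonempty.

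**Futures and start polytopes.** A *record* is a word $h=a_0o_1\cdots a_{T-1}o_T$ in $\mathcal H_T=(\mathcal A\times\mathcal O)^T$. A *controlled law* is a nonnegative function $f$ on records with $f(\varnothing)=1$ and $\sum_o f(hao)=f(h)$ for every $h$ and $a$. It gives the probability of the observations when the actions are prescribed. The *future* of state $s$ is the controlled law defined by

$$q_{M,s}(aoh)=\sum_{s'}P_a(s,s')\,\Omega(o\mid s')\,q_{M,s'}(h).\tag{1}$$

The *start polytopes* are

$$\mathcal Q_{M,o}=\operatorname{conv}\{q_{M,s}:s\in S_o\},\qquad \mathcal Q_M=(\mathcal Q_{M,o})_{o\in\mathcal O}.$$

They are conditional versions of the predictive hulls that Anonymous (2026) uses as a proof device. In a communicating model, any single future determines $J_M$, by time averaging under uniform actions.

**Plans, payoffs and goals.** A *plan* $\sigma$ assigns an action distribution to each record. Write $\sigma(h)$ for the product of its action probabilities along $h$. The vectors $(\sigma(h))_{h\in\mathcal H_T}$ form a polytope whose vertices are the deterministic plans (Kuhn, 1953). Running $\sigma$ in $f$ gives the distribution $f^\sigma(h)=\sigma(h)f(h)$ on $\mathcal H_T$. Define

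$$d_T(f,p)=\max_\sigma \operatorname{TV}(f^\sigma,p^\sigma),\qquad d=\sup_T d_T,$$

and let $D$ be the Hausdorff distance induced by $d$.

A *payoff* is a function $u:\mathcal H_T\to[0,1]$, with expectation $f^\sigma[u]$. We identify sets of records with their indicators, and write $\mathbf 1_a$ for the indicator that the first action is $a$. For a set $\mathcal Q$ of controlled laws that is compact under pointwise convergence, put

$$U_{\mathcal Q}(\sigma,u)=\min_{f\in\mathcal Q}f^\sigma[u],\qquad W_{\mathcal Q}(u)=\max_\sigma U_{\mathcal Q}(\sigma,u).$$

A plan is *$\delta$-optimal* for $u$ on $\mathcal Q$ if $U_{\mathcal Q}(\sigma,u)\ge W_{\mathcal Q}(u)-\delta$.

A *goal* is a set $g\subseteq\mathcal O\times\mathcal H_T$ for some finite $T$. These are the current/next goals of Anonymous (2026). An *agent* $\pi$ assigns a plan $\pi_{g,o}$ to each goal and initial observation.

**Competence.** An agent is *$\delta$-robust* if, for all $g$ and $o$, the plan $\pi_{g,o}$ is $\delta$-optimal for $\{h:(o,h)\in g\}$ on $\mathcal Q_{M,o}$. These agents form the set $\mathcal R_\delta(M)$. The stronger condition $U\ge(1-\delta)W$ defines *relative* $\delta$-robustness.

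Let $V_s^\pi(g)$ be the success probability from hidden start $s$, and let $V_s^*(g)$ be its maximum. The relative loss is

$$\ell_M(\pi,g)=\max_s\bigl(1-V^\pi_s(g)/V^*_s(g)\bigr),$$

where a start with optimum zero contributes zero. Anonymous (2026) calls an agent *$\delta$-competent* if this loss never exceeds $\delta$, and a model *$\delta$-admissible* if it has such an agent. We instead consider the set $\mathcal L_\delta(M)$ of agents with *excess loss* at most $\delta$:

$$\ell_M(\pi,g)\le\min_{\pi'}\ell_M(\pi',g)+\delta\qquad\text{for every goal }g.$$

Compactness makes $\mathcal R_0(M)$ and $\mathcal L_0(M)$ nonempty for every $M$. Both notions relax competence. A $\delta$-competent agent lies in $\mathcal L_\delta(M)$, and the converse holds in exactly admissible models. A $\delta$-competent agent also satisfies relative $\delta$-robustness on goals that fix the initial observation, which are the only goals we query.

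**Access to the policy.** Two agents *agree at $o$* if, for every goal, their first actions after observation $o$ have the same distribution. Our recovery results use only these distributions. The converse grants the decoder the whole agent.

**Noise.** A model is *deterministic* if all its futures are $\{0,1\}$-valued, and *noisy* if none is. If some action word has two possible outputs from $s'$, then by (1) the same is true from every predecessor of $s'$. A communicating model is therefore either deterministic or noisy. Appendix A proves one lemma for each case.

**Lemma 2.1 (From goals to payoffs).** *Fix a noisy model, an observation $o$ and a payoff $u$. If an agent is $\delta$-robust, relatively $\delta$-robust or $\delta$-competent, then some plan satisfies the same guarantee for $u$ over the starts in $S_o$. This also holds for excess loss $\delta$, provided each of these starts has positive optimum for $u$. If two such agents in two noisy models agree at $o$, their plans can be chosen with the same first-action distribution.*

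**Lemma 2.2 (Deterministic models).** *Let $M,N$ be communicating, with at least one deterministic, and let $\delta<1/2$. If an agent in $\mathcal R_\delta(M)\cup\mathcal L_\delta(M)$ agrees at some observation with an agent in $\mathcal R_\delta(N)\cup\mathcal L_\delta(N)$, then $\mathcal Q_M=\mathcal Q_N$.*

The first lemma also shows how restrictive admissibility is (Appendix B.1).

**Proposition 2.3 (What admissibility excludes).** *If $M$ is noisy and $\delta$-admissible with $\delta<1/2$, then*

$$q_{M,s}(h)\ge(1-2\delta)^2q_{M,s'}(h)$$

*for every record $h$ and all states $s,s'$ that share a possible observation. Each start polytope thus has diameter at most $4\delta$. At $\delta=0$, the law of the next observation depends only on the current observation and action.*

## 3 THE COMPLETE INFORMATION IN ROBUST BEHAVIOR

### 3.1 EXACT ROBUSTNESS

**Theorem 3.1 (Complete invariant).** *For finite communicating models $M$ and $N$,*

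$$\mathcal Q_M=\mathcal Q_N\iff\mathcal R_0(M)=\mathcal R_0(N)\iff\mathcal R_0(M)\cap\mathcal R_0(N)\ne\varnothing.$$

*Proof.* The set $\mathcal R_0(M)$ is nonempty and depends only on $\mathcal Q_M$, which gives both forward implications. A shared agent agrees with itself at every observation. Theorem 3.3 below, with $\delta=0$, then gives $\mathcal Q_M=\mathcal Q_N$. $\square$

**Corollary 3.2 (Recoverable quantities).** *Let $F$ be a function on any class of finite communicating models. One decoder returns $F(M)$ from every $\pi\in\mathcal R_0(M)$, for every $M$ in the class, if and only if $F$ is a function of $\mathcal Q_M$.*

*Proof.* Models with equal polytopes share an agent, so they must receive the same answer. Conversely, each agent in $\mathcal R_0(M)$ determines $\mathcal Q_M$. $\square$

On noisy, exactly admissible communicating models the polytopes are points, and this invariant reduces to $J$. In general it is strictly finer (Theorem 5.1).

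### 3.2 POSITIVE LOSS

Put $\omega(\delta)=162\sqrt\delta\,\log(e/\delta)$ and $\omega(0)=0$.

**Theorem 3.3 (Uniform stability).** *Let $M,N$ be finite models that are both communicating or both noisy, and let $0\le\delta<1/2$. If an agent in $\mathcal R_\delta(M)$ agrees at $o$ with an agent in $\mathcal R_\delta(N)$, then*

$$D(\mathcal Q_{M,o},\mathcal Q_{N,o})\le\omega(\delta).$$

*Conversely, if this distance is at most $\epsilon$ for every $o$, then $\mathcal R_0(M)\subseteq\mathcal R_{2\epsilon}(N)$.*

Section 4 gives the proof. The bound involves no state count, alphabet size, mixing time or horizon. The noisy case allows irreversible transitions and disjoint unions of environments.

**Proposition 3.4 (The square root is necessary).** *For every $0<\delta<1/2$, there are two finite communicating models with equal random-walk laws that share a $\delta$-robust agent, while their start polytopes at one observation are at distance at least $\sqrt\delta/17$.*

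Under relative loss, some hidden structure stays exactly recoverable for all $\delta<1/2$.

**Proposition 3.5 (Information beyond $J$ at fixed loss).** *Let $M,N$ be finite and communicating, and let $\delta<1/2$. Suppose they have relatively $\delta$-robust agents that agree at $o$. Then every payoff $u$ supported on a single first action satisfies*

$$W_{\mathcal Q_{M,o}}(u)\ge(1-2\delta)^2\,W_{\mathcal Q_{N,o}}(u).$$

The indicator of a nonempty record $h$ has worst-case value $\min_{s\in S_o}q_{M,s}(h)$. So the agent reveals whether some hidden start makes $h$ impossible, without any state cap. This fact is not a function of $J$. Each clinic of Section 1 has patients whom $\mathsf a$ cannot cure, yet it has the same law as a clinic in which every cure is a fair coin toss. Appendix B proves both propositions.

## 4 RECOVERING THE START POLYTOPES FROM ACTIONS

Once payoffs are available, finiteness of the hidden state set plays no further role.

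**Theorem 4.1 (First actions determine the uncertainty set).** *Let $\mathcal Q,\mathcal Q'$ be nonempty compact convex sets of controlled laws, and let $0\le\delta<1/2$. Suppose that every payoff has a $\delta$-optimal plan on $\mathcal Q$ and a $\delta$-optimal plan on $\mathcal Q'$ with the same first-action distribution. Then $D(\mathcal Q,\mathcal Q')\le\omega(\delta)$.*

Worst-case values do not change under closed convex hulls. For agents that accept arbitrary payoffs, the theorem therefore recovers the closed convex hull of any family of environments. Examples are the kernels of a robust MDP and the strategies of an opponent.

**From first actions to values.** Fix distinct actions $a_+,a_-$. We pay a growing bonus for one first action and record how readily the agent takes it. This is a discrete envelope argument (Milgrom & Segal, 2002).

**Lemma 4.2 (A formula for the worst-case value).** *For each payoff $v$, let $\theta_a(v)$ be the probability of first action $a$ under some chosen $\delta$-optimal plan on $\mathcal Q$. For an integer $K\ge1$, put*

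$$\widehat W(u)=2-\frac1K\sum_{j=1}^K\left[\theta_{a_+}\!\left(\frac{u+\frac jK\mathbf 1_{a_+}}2\right)+\theta_{a_-}\!\left(\frac{u\mathbf 1_{a_+}+\frac jK\mathbf 1_{a_-}}2\right)\right].\tag{2}$$

*Then $|\widehat W(u)-W_{\mathcal Q}(u)|\le2/K+4K\delta$.*

*Proof.* We extend $W=W_{\mathcal Q}$ to nonnegative functions by homogeneity. Fix an action $a$, and write $\phi(t)=W(u+t\mathbf 1_a)$ and $\theta(t)=\theta_a((u+t\mathbf 1_a)/2)$. The first action has the same distribution in every environment. Reusing at $t'$ the plan chosen at $t$ therefore gives

$$\phi(t')\ge\phi(t)-2\delta+(t'-t)\theta(t).$$

With $t_j=j/K$, this yields

$$\theta(t_{j-1})/K-2\delta\le\phi(t_j)-\phi(t_{j-1})\le\theta(t_j)/K+2\delta.$$

For both $u+\mathbf 1_a$ and $u\mathbf 1_a$, moving all first-action probability to $a$ cannot lower the expectation in any environment. On plans that start with $a$, the two functions differ by one. Hence $\phi(1)=1+W(u\mathbf 1_a)$. Summing over $j$ gives

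$$\Bigl|\,1+W(u\mathbf 1_a)-W(u)-\frac1K\sum_{j=1}^K\theta(t_j)\Bigr|\le\frac1K+2K\delta.$$

We apply this to $(u,a_+)$ and to $(u\mathbf 1_{a_+},a_-)$ and add, using $W(u\mathbf 1_{a_+}\mathbf 1_{a_-})=0$. $\square$

**From values to laws.** Separating a law $f$ from a convex set may require a randomized plan $\sigma$. A payoff cannot enforce $\sigma$, and an agent facing $f$ might imitate another environment by randomizing differently. The next lemma limits such imitation. Define the continuous nondecreasing function

$$\Phi(\gamma)=\int_0^1\min\{1,18\gamma/\lambda\}\,d\lambda.$$

We use the following inequality of Burkholder (1979). If $(Z_i)$ is a martingale with $Z_0=0$, and $(v_i)$ is predictable with $|v_i|\le1$, then

$$\lambda\,\mathbb P\Bigl(\max_i\Bigl|\sum_{j\le i}v_j(Z_j-Z_{j-1})\Bigr|\ge\lambda\Bigr)\le2\sup_i\mathbb E|Z_i|\qquad(\lambda>0).\tag{3}$$

**Lemma 4.3 (A different plan cannot mask a different law).** *For all controlled laws $p,f$, all plans $\sigma,\tau$ and every horizon $T$,*

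$$\operatorname{TV}(p^\sigma,f^\sigma)\le\Phi\bigl(\operatorname{TV}(p^\sigma,f^\tau)\bigr).$$

*Proof.* By continuity we may assume that $p$ and $\sigma$ have full support. Put $\mathbb P=p^\sigma$ and $\gamma=\operatorname{TV}(\mathbb P,f^\tau)$. We reveal the $2T$ symbols of a record one at a time. Let $X_i$ and $Y_i$ be the likelihood ratios of $f^\sigma$ and $f^\tau$, respectively, to $\mathbb P$ on the first $i$ symbols. Both are martingales starting at one, and $\mathbb E|Y_i-1|\le2\gamma$.

At an action step $X$ does not change. At an observation step, $X$ and $Y$ are multiplied by the same factor. At such a step, if $Y_{i-1}>0$, then

$$X_i-X_{i-1}=\frac{X_{i-1}}{Y_{i-1}}(Y_i-Y_{i-1}).$$

Fix $0<\lambda\le1$, and let $\nu$ be the first index with $|X_\nu-1|\ge\lambda$ or $Y_\nu\le1/2$. Set $v_i=X_{i-1}/Y_{i-1}$ at observation steps $i\le\nu$, and $v_i=0$ otherwise. These multipliers are predictable, lie in $[0,4]$, and satisfy

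$$X_{\min(i,\nu)}-1=\sum_{j\le i}v_j(Y_j-Y_{j-1}).$$

By (3), this process reaches absolute value $\lambda$ with probability at most $16\gamma/\lambda$.

Let $B$ be the event that some $Y_i\le1/2$. Splitting $B$ according to the first such index gives $f^\tau(B)\le\mathbb P(B)/2$, and hence $\mathbb P(B)\le2\gamma$. If $|X_{2T}-1|\ge\lambda$, then either $B$ occurs or the stopped process reaches absolute value $\lambda$. This has probability at most $18\gamma/\lambda$. Therefore

$$\operatorname{TV}(p^\sigma,f^\sigma)=\mathbb E(1-X_{2T})_+=\int_0^1\mathbb P(1-X_{2T}\ge\lambda)\,d\lambda\le\Phi(\gamma).\qquad\square$$

**Lemma 4.4 (Values locate laws).** *Let $\mathcal Q$ be nonempty, compact and convex. If $W_{\{f\}}(u)\ge W_{\mathcal Q}(u)-\gamma$ for every payoff of horizon $T$, then $d_T(f,p)\le\Phi(\gamma)$ for some $p\in\mathcal Q$.*

*Proof.* Fix a plan $\sigma$. The sets $\{p^\sigma:p\in\mathcal Q\}$ and $\{f^\tau:\tau\text{ a plan}\}$ are compact and convex. The minimax theorem gives

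$$\min_{p,\tau}\operatorname{TV}(p^\sigma,f^\tau)=\max_u\bigl(U_{\mathcal Q}(\sigma,u)-W_{\{f\}}(u)\bigr)\le\gamma.$$

By Lemma 4.3, some $p\in\mathcal Q$ has $\operatorname{TV}(p^\sigma,f^\sigma)\le\Phi(\gamma)$.

It remains to choose one $p$ for all plans. Let $\mathcal K$ consist of the functions $k$ on $\mathcal H_T$ with $0\le k\le\sigma$ for some plan $\sigma$. This set is compact and convex, and $d_T(f,p)=\max_{k\in\mathcal K}\langle k,p-f\rangle$. A second use of the minimax theorem gives

$$\min_p d_T(f,p)=\max_{k\in\mathcal K}\min_p\,\langle k,p-f\rangle\le\Phi(\gamma).\qquad\square$$

*Proof of Theorem 4.1.* Formula (2) takes the same value for both sets. For $\delta>0$, the choice $K=\lceil(2\delta)^{-1/2}\rceil$ makes its error at most $4\sqrt{2\delta}+4\delta\le9\sqrt\delta$. For $\delta=0$, we let $K\to\infty$. Thus every $f\in\mathcal Q'$ satisfies

$$W_{\{f\}}(u)\ge W_{\mathcal Q'}(u)\ge W_{\mathcal Q}(u)-18\sqrt\delta$$

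for every payoff $u$. By Lemma 4.4, the compact sets $\{p\in\mathcal Q:d_T(f,p)\le\Phi(18\sqrt\delta)\}$ are nonempty. They decrease with $T$, so they have a common point. Splitting the integral at $\lambda=\sqrt\delta$ gives $\Phi(18\sqrt\delta)\le\omega(\delta)$. The same argument applies with the sets exchanged. $\square$

*Proof of Theorem 3.3.* If both models are noisy, Lemma 2.1 supplies the hypothesis of Theorem 4.1. Otherwise Lemma 2.2 applies. For the converse, Hausdorff distance $\epsilon$ changes each value $U(\sigma,u)$ by at most $\epsilon$. $\square$

The argument is constructive, and sampled actions are enough (Appendix C).

**Corollary 4.5 (Recovery from sampled actions).** *Fix a known $\delta<1/2$, an observation $o$ and a horizon $T$. One randomized schedule of goals, independent of the model, turns fresh samples of first actions into sets $\widehat{\mathcal Q}_t$ with the following property. For every noisy $M$ and every agent in $\mathcal R_\delta(M)$, almost surely $\widehat{\mathcal Q}_t$ eventually contains $\mathcal Q_{M,o}$, and*

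$$\limsup_{t\to\infty}\ \sup_{f\in\widehat{\mathcal Q}_t}d_T(f,\mathcal Q_{M,o})\le\omega(\delta).$$

## 5 RECOVERING HIDDEN TRANSITIONS

The vertices of a start polytope are futures of hidden states, and (1) expresses transitions as convex weights on those futures. Call an $n$-state model *separating* if, for each action $a$, its $n$ states give linearly independent output distributions under the word $a^n$.

**Theorem 5.1 (Almost every hidden model is revealed).**

1. *Fix emissions with $\Omega(\cdot\mid s)\ne\Omega(\cdot\mid s')$ for some $s,s'$. Lebesgue-almost every choice of transition matrices gives a communicating, separating model.*
2. *Let $M$ be communicating and separating, with $n$ states. There are constants $\epsilon_M>0$ and $C_M$ with the following property. Suppose $N$ has at most $n$ states and $D(\mathcal Q_{M,o},\mathcal Q_{N,o})\le\epsilon\le\epsilon_M$ for every $o$. Then $N$ has $n$ states, and after relabeling, its transition and emission probabilities are within $C_M\epsilon$ of those of $M$.*
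3. *Suppose in addition that $M$ has positive transitions and deterministic emissions, and that two states share an observation. Then a continuum of separating $n$-state models have random-walk law $J_M$ and pairwise different start polytopes.*

Part 3 is the classical nonidentifiability of functions of Markov chains (Gilbert, 1959; Ito et al., 1992). Together, the three parts show that robust behavior identifies almost every model whose emission map is deterministic, nonconstant and noninjective, whereas its observable law does not.

For deterministic emissions we can also treat nongeneric models, one transition at a time. Call such a model *irredundant* if, for every $o$, the futures of the states in $S_o$ are distinct vertices of $\mathcal Q_{M,o}$. Its states are then named by their observations and vertices. A transition probability is *revealed* if it has the same value in every irredundant communicating model that shares an exactly robust agent with $M$.

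**Corollary 5.2 (Exactly which transitions are revealed).** *Let $M$ be communicating and irredundant, with deterministic emissions, and let $s'\in S_o$. If $q_{M,s}(ao)=0$, then $P_a(s,s')=0$ is revealed. Otherwise let $F$ be the smallest face of $\mathcal Q_{M,o}$ containing $q_{M,s}(ao\,\cdot)/q_{M,s}(ao)$. Then $P_a(s,s')$ fails to be revealed exactly when $q_{M,s'}$ is a vertex of $F$ that lies in the affine hull of the other vertices of $F$.*

Generic identification does not depend on replacing the original loss by worst-case success.

**Theorem 5.3 (Least-loss agents).** *Let $M$ be communicating and separating. There is a constant $C_M'$ such that, for every finite communicating $N$ and every $0\le\delta<1/2$, agreement at $o$ between an agent in $\mathcal L_\delta(M)$ and an agent in $\mathcal L_\delta(N)$ implies*

$$D(\mathcal Q_{M,o},\mathcal Q_{N,o})\le C_M'\,\delta.$$

*Idea of the proof.* We offer a choice between two deterministic plans and vary their relative stakes. A least-loss agent mixes whenever different starts prefer different plans. The stakes at which its mixture passes $1/3$ and $2/3$ locate the extreme starts. This recovers the joint image of the polytope under the two plans, and separation lets us assemble these images. Appendix D proves all three results of this section.

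## 6 RELATED WORK AND CONCLUSION

**Information in behavior.** Richens & Everitt (2024) recover causal models from agents that are told which distribution shift has occurred. Our agents are not told the hidden start. Cifuentes (2026) recovers hidden transitions through goals that name hidden states. Nayebi (2026), Goyal & Yadav (2026) and Anonymous (2026) use observable goals and recover predictive quantities. The last of these also obtains hidden parameters when $J$ already determines them, and one extra bit for a particular law under a four-state cap. Proposition 2.3 reconciles its converse with our results: admissibility at loss $\delta$ shrinks the start polytopes of a noisy model to diameter at most $4\delta$.

**Choice under ambiguity.** The principle that maximin preferences determine a closed convex set of priors is due to Gilboa & Schmeidler (1989). Hayashi (2008) and Stoye (2011) treat regret, and the two-action mixing rule in Appendix D.3 is a relative-loss form of the rule in Manski (2009). The representation theorems assume choices among arbitrary acts with objective lotteries. Here the menu of plans is fixed, actions alter the environment, goals are Boolean, and only approximately optimal first actions are seen. Bovy et al. (2025) compute worst-case policies over hidden starts, and Dennis et al. (2020) train agents for minimax regret over environments. We study the inverse problem.

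**Techniques.** Replacing lotteries by environmental noise is a purification argument in the tradition of Dvoretzky et al. (1951). Goyal & Yadav (2026) build lotteries from parity tests under positive emissions. The two-context calculation in Appendix B.1 is essentially Lemma C.3 of Anonymous (2026). Lemma 4.3 plays, for total variation, a role similar to that of horizon-free chain rules for Hellinger distance (Jayram, 2009).

**Limits.** Our decoder is not efficient, and we do not know whether the logarithm in Theorem 3.3 is needed. For least-loss agents we prove identification of separating models, and leave a complete invariant open. All results concern behavior and say nothing about internal representations.

Robustness to the hidden start thus requires knowledge that prediction does not. The models of Theorem 5.1(3) can be started so that every experiment has the same law in all of them, yet no two share an exactly robust agent. That knowledge must come from another source, such as a simulator that can be reset to hidden states. An agent that has it and acts robustly discloses it in its first actions.

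## A NOISY AND DETERMINISTIC MODELS

### A.1 Proof of Lemma 2.1

**Lemma A.1 (Noise supplies lotteries).** *Let $M$ be noisy, let $u$ be a payoff of horizon $T$, and let $\epsilon>0$. There are an action word $w$ and a set $G\subseteq\mathcal H_{T+|w|}$ such that $q_s^\sigma[G]\le q_s^\sigma[u]+\epsilon$ for all states $s$ and plans $\sigma$. If $\sigma$ plays $w$ from time $T$, then also $q_s^\sigma[G]\ge q_s^\sigma[u]-\epsilon$.*

*Proof.* We first build one word $v$ with at least two possible outputs from every state. Treat the states in turn. For state $s$, choose a state reachable from $s$ under the word built so far, and append a word with two possible outputs from there. Later extensions preserve the property.

Hence, for some $c>0$, every output of $v$ has probability at most $1-c$ from every state. Let $w$ contain $v^j$ as a factor. Conditioning on the hidden state between copies of $v$ shows that every output of $w$ has probability at most $\kappa=(1-c)^j$.

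Draw independent uniform numbers $\xi_y\in[0,1]$, one for each output word $y$. Let $G$ accept a record if it consists of some $h\in\mathcal H_T$, followed by the actions $w$ with an output $y$ satisfying $\xi_y\le u(h)$. Given $h$ and the state $s'$ at time $T$, playing $w$ succeeds with probability

$$\sum_y\mathbb P_{s'}(y\mid w)\,\mathbf 1\{\xi_y\le u(h)\}.$$

No other continuation does better. This sum has mean $u(h)$, and its squared weights total at most $\kappa$. By Hoeffding's inequality, it is within $\epsilon$ of $u(h)$ for all $h$ and $s'$, except with probability at most

$$2|S|\,|\mathcal H_T|\exp(-2\epsilon^2/\kappa).\tag{4}$$

For large $j$ this is below one. We fix a successful draw and average over $h$ and $s'$. $\square$

To prove Lemma 2.1, apply Lemma A.1 with $\epsilon=1/i$, using the disjoint union if there are two models. Query the goal $\{o\}\times G_i$, and let $\sigma_i$ be the agent's plan up to time $T$. Along a subsequence, $\sigma_i$ converges to a plan $\sigma$. For each $s\in S_o$, conditionally on $O_0=o$:

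- the limit superior of the agent's success probability is at most $q_s^\sigma[u]$;
- any plan $\tau$, extended by the lottery word, has success probability tending to $q_s^\tau[u]$;
- the optimal success probability tends to $\max_\tau q_s^\tau[u]$.

The factor $\Omega(o\mid s)$ cancels in relative losses, and starts outside $S_o$ have optimum zero. Each guarantee therefore passes to $\sigma$. For excess loss, the positive optima justify taking limits of ratios. With two agents we use a common subsequence, which preserves equality of the first-action distributions. $\square$

### A.2 Proof of Lemma 2.2

Suppose $\mathcal Q_M\ne\mathcal Q_N$, and fix $0<\epsilon<1/2-\delta$. After possibly exchanging the models, we find a word $w$ and a set $E$ of its outputs such that $E$ has probability one from every state of $M$ and at most $\epsilon$ from every state of $N$. In both cases below, $M$ is deterministic and $E$ is the set of its at most $|S_M|$ possible outputs.

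If $N$ is noisy, we take the word $v^j$ from the proof of Lemma A.1, with $|S_M|\kappa\le\epsilon$.

Suppose instead that both models are deterministic. By (1), all states reachable from $s$ under $a$ emit the same observation $o$ and have the same future $q_s(ao\,\cdot)$. Every state has a predecessor, so the set of futures determines the start polytopes. The two sets of futures therefore differ. Say that state $t^\circ$ of $N$ has a future not found in $M$.

We build $w$ by treating the pairs $(s,t)\in S_M\times S_N$ in turn. Extend the current word so that it leads from $t$ to $t^\circ$ with positive probability. The remaining future from $t$ is then that of $t^\circ$, while the remaining future from $s$ is a future of $M$. Append a word on which these differ. At the end, no output of $w$ is possible in both models.

Let $o$ be the observation at which the agents agree. Consider the goal that requires $o$, then $a_+$ or $a_-$, then $w$. It accepts outputs in $E$ after $a_+$ and outputs outside $E$ after $a_-$. In each model one branch is optimal from every start, so the least loss is zero. Let $\theta$ be the common probability of $a_+$. Either guarantee in $M$ gives $\theta\ge1-\delta$. Success in $N$ is then at most $\epsilon+\delta$, whereas either guarantee requires at least $1-\epsilon-\delta$. This contradicts the choice of $\epsilon$. $\square$

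## B BOUNDS AT POSITIVE LOSS

### B.1 Proofs of Propositions 2.3 and 3.5

Suppose $0\le l<(1-2\delta)^2r$ and $r\le1$. Choose $c$ with $l<(1-2\delta)c$ and $c<(1-2\delta)r$. Then no $\theta\in[0,1]$ satisfies both

$$\theta l+(1-\theta)c\ge(1-\delta)c,\qquad\theta r+(1-\theta)c\ge(1-\delta)r.\tag{5}$$

Indeed, these say that $\theta(1-l/c)\le\delta$ and $(1-\theta)(1-c/r)\le\delta$. They would force both $\theta$ and $1-\theta$ below $1/2$.

For Proposition 2.3, let $h$ begin with action $a$, and let $b\ne a$. Suppose $l=q_s(h)$ and $r=q_{s'}(h)$ violate the claim. Lemma 2.1 gives a $\delta$-competent plan for the payoff $\mathbf 1_{\{h\}}+c\mathbf 1_b$. If $\theta$ is its probability of first action $a$, competence at $s$ and $s'$ implies (5), a contradiction. The pointwise bound gives $d(q_s,q_{s'})\le1-(1-2\delta)^2\le4\delta$. At $\delta=0$, all states compatible with the current observation have the same future. $\square$

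For Proposition 3.5, Lemma 2.2 lets us assume that both models are noisy. Let $u$ be supported on first action $a$, and let $b\ne a$. Suppose $l=W_{\mathcal Q_{M,o}}(u)$ and $r=W_{\mathcal Q_{N,o}}(u)$ violate the claim. Apply Lemma 2.1 to $u+c\mathbf 1_b$, and let $\theta$ be the common probability of $a$. The two plans have worst-case values at most $\theta l+(1-\theta)c$ and $\theta r+(1-\theta)c$. The best worst-case values are at least $c$ and $r$, respectively. This again gives (5). $\square$

### B.2 Proof of Proposition 3.4

*The models.* Let $Z=-Z$ be a finite subset of $[-1/4,1/4]^2$. Each $z\in Z$ is a state emitting $\mathsf x$. Two further states, $0$ and $1$, emit their own names. Action $i\in\{1,2\}$ moves $z$ to state $1$ with probability $1/2+z_i$, and otherwise to state $0$. From $0$ or $1$, either action draws a uniform element of $Z$. All these models communicate. They have the same random-walk law and the same futures from $0$ and $1$.

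For any goal, we may therefore use one common optimal continuation once $0$ or $1$ has been observed. Only the first action at $\mathsf x$ remains to be chosen. Action $i$ has value $c_i+d_iz_i$, where $c_i$ and $d_i\in[-1,1]$ do not depend on $Z$. Choosing action $1$ with probability $\theta$ guarantees

$$\theta c_1+(1-\theta)c_2-\max_{z\in Z}\bigl(\theta d_1z_1+(1-\theta)d_2z_2\bigr).\tag{6}$$

*Two convex bodies.* For $0<k\le1$, put

$$\|(\alpha,\beta)\|_k=\frac14\Bigl(|\alpha|+|\beta|-k\frac{|\alpha\beta|}{|\alpha|+|\beta|}\Bigr).$$

On the positive quadrant this function is homogeneous, convex and nondecreasing in each variable, so it is a norm. It is the support function of a symmetric convex body $Z_k\subseteq[-1/4,1/4]^2$. We first evaluate (6) with $Z=Z_k$. By symmetry we may assume $d_1,d_2\ge0$. If either vanishes, (6) does not depend on $k$. Otherwise it equals $F_k=L+k\psi/4$, where $L$ is affine and independent of $k$, and

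$$\psi(\theta)=\frac{\theta(1-\theta)d_1d_2}{m},\qquad m=\theta d_1+(1-\theta)d_2\le1.$$

Differentiation gives

$$\psi'=\frac{d_1d_2\bigl((1-\theta)^2d_2-\theta^2d_1\bigr)}{m^2},\qquad\psi''=-\frac{2d_1^2d_2^2}{m^3}.$$

Thus $(\psi')^2\le d_1^2d_2^2/m^2\le-\psi''/2$, and $e^{2\psi}$ is concave.

*A shared agent.* Let $\theta_0$ maximize $F_1$, and put $x=\psi(\theta)-\psi(\theta_0)$. First-order optimality and the concavity of $e^{2\psi}$ give

$$L(\theta)-L(\theta_0)\le-\tfrac14\psi'(\theta_0)(\theta-\theta_0)\le-\tfrac18(e^{2x}-1).$$

Consequently

$$F_k(\theta)-F_k(\theta_0)\le\tfrac18(2kx-e^{2x}+1)\le\tfrac18(k\log k-k+1)\le\tfrac18(1-k)^2.$$

Take $k=1-\sqrt\delta$. For every goal, $\theta_0$ is optimal for $Z_1$ and loses at most $\delta/8$ for $Z_k$.

*Separation.* The goal that the next observation be $1$ has worst-case value $1/4+k/16$ for $Z_k$. Its values for the two bodies differ by $\sqrt\delta/16$. Now replace each body by a symmetric finite $\epsilon$-net, which changes (6) by at most $\epsilon$ for every goal. For small $\epsilon$, the shared agent loses at most $\delta/8+2\epsilon\le\delta$, and the two values differ by at least $\sqrt\delta/17$. A difference of worst-case values is a lower bound on $D$. $\square$

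## C PROOF OF COROLLARY 4.5

At stage $t$, we use the payoffs of horizon $T$ whose values are multiples of $1/t$. Set $K_t=\min\{t,\lceil(2\delta)^{-1/2}\rceil\}$, with $K_t=t$ when $\delta=0$. We convert each payoff appearing in (2) into a goal by the random construction of Lemma A.1. The lottery word is the concatenation of all action words of length $t$. We estimate each first-action probability from $t^3$ fresh samples, and call the resulting value of (2) $\widehat W_t(u)$.

The lottery word contains $v^{\lfloor t/|v|\rfloor}$, so $\kappa$ decays exponentially in $t$. Each stage has polynomially many goals. By (4), Hoeffding's inequality and the Borel–Cantelli lemma, almost surely all late stages have lottery errors at most $t^{-2}$ and sampling errors at most $1/t$. At these stages the agent's plans are $(\delta+2t^{-2})$-optimal for the intended payoffs. Lemma 4.2 gives

$$|\widehat W_t(u)-W_{\mathcal Q_{M,o}}(u)|\le e_t:=2/K_t+4K_t(\delta+2t^{-2})+2/t.$$

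Let $\widehat{\mathcal Q}_t$ consist of the laws $f$ with $W_{\{f\}}(u)\ge\widehat W_t(u)-e_t$ for every grid payoff $u$. At late stages it contains $\mathcal Q_{M,o}$. Rounding an arbitrary payoff to the grid shows that each of its elements satisfies the hypothesis of Lemma 4.4 with $\gamma=2e_t+2/t$. Since $\lim_t e_t\le9\sqrt\delta$, continuity of $\Phi$ completes the proof. $\square$

## D PROOFS FOR HIDDEN TRANSITIONS

### D.1 Proof of Theorem 5.1

*Part 1.* Choose $o$ such that the column $e=\Omega(o\mid\cdot)$ is nonconstant. Under $a^n$, the probability of $O_j=o$ from state $s$ is $(P_a^je)(s)$. It therefore suffices that

$$\det(\mathbf 1,P_ae,\dots,P_a^{n-1}e)\ne0.$$

This determinant is a polynomial on the affine space of real matrices with $P_a\mathbf 1=\mathbf 1$. Extend $\mathbf 1,e$ to a basis. The matrix that fixes $\mathbf 1$ and cyclically permutes the other basis vectors makes the determinant nonzero, so its zero set is null. Stochastic matrices have nonempty interior in this affine space, and almost all of them are positive.

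*Part 2.* Constants here depend only on $M$. Separation gives linear functionals $\Lambda_s$ on functions of $\mathcal H_n$ with $\Lambda_s(q_{M,s'})=\mathbf 1\{s=s'\}$. They are Lipschitz for $d$, because $|f(h)-p(h)|\le d(f,p)$.

The future $q_{M,s}$ is within $\epsilon$ of a mixture of futures of $N$. Hence some state $t(s)$ of $N$ has $\Lambda_s(q_{N,t(s)})\ge1-O(\epsilon)$. Its future is in turn within $\epsilon$ of a mixture of futures of $M$, and that mixture must put weight $1-O(\epsilon)$ on $s$. Thus

$$d(q_{N,t(s)},q_{M,s})=O(\epsilon).$$

For small $\epsilon$ the map $t$ is injective, and hence bijective. We relabel $N$ by it. Applying $\Lambda_{s'}$ to (1), as a function of $h$, in both models gives

$$P^N_a(s,s')\,\Omega_N(o\mid s')=P^M_a(s,s')\,\Omega_M(o\mid s')+O(\epsilon).$$

Summing over $o$ bounds the transition errors. Each $s'$ has a positive incoming transition in $M$, and dividing by it bounds the emission errors.

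*Part 3.* Let $s\ne s'$ share an observation. Let $\Xi$ be the identity matrix with row $s$ changed to put weight $1-\eta$ on $s$ and weight $\eta$ on $s'$. It fixes $\mathbf 1$ and commutes with every diagonal emission matrix. For small $\eta>0$, the matrices $\Xi P_a\Xi^{-1}$ are positive and stochastic. By (1), the new model replaces $q_s$ by $(1-\eta)q_s+\eta q_{s'}$ and keeps every other future. It is separating, and different values of $\eta$ give different polytopes. All these models behave identically when started at $s'$, so they have the same $J$. $\square$

### D.2 Proof of Corollary 5.2

By Theorem 3.1, the competing models are those with the same polytopes. The case $q_s(ao)=0$ follows from (1). Otherwise, (1) says that the numbers $P_a(s,r)/q_s(ao)$, for $r\in S_o$, are convex weights representing $q_s(ao\,\cdot)/q_s(ao)$. Every competing model supplies such weights.

Conversely, replacing them by any other representing weights preserves (1), and so preserves all futures by induction on record length. Averaging the new weights with the old ones also preserves communication. Thus $P_a(s,s')$ is revealed exactly when all representations give $s'$ the same weight.

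Every representation is supported on the vertices of $F$. Since $F$ is minimal, one representation is positive on all of them. Differences of representations are therefore, up to scaling, exactly the affine dependencies among these vertices. Some dependency involves $q_{s'}$ exactly when $q_{s'}$ is a vertex of $F$ in the affine hull of the others. $\square$

### D.3 Proof of Theorem 5.3

By Lemma 2.2, we may assume that both models are noisy. Since $D\le1$, we may also assume $\delta\le1/18$. The implied constants are absolute until the last step.

*Two-plan payoffs.* Fix deterministic plans $\sigma,\tau$ with different first actions, and payoffs $A,B$ of a common horizon with values in $[1/2,1]$. In either model, put

$$r=\min_{s\in S_o}\frac{q_s^\sigma[A]}{q_s^\tau[B]},\qquad\rho=\min_{s\in S_o}\frac{q_s^\tau[B]}{q_s^\sigma[A]}.$$

Both lie in $[1/2,2]$, and $r\rho\le1$. For $\lambda\in[1/4,4]$, pay $\lambda A/4$ on records that follow $\sigma$, pay $B/4$ on records that follow $\tau$, and pay zero otherwise. Write $x=(1-\lambda r)_+$ and $y=(1-\rho/\lambda)_+$.

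A plan that takes the first action of $\sigma$ with probability $\theta$ has loss at least $\max\{\theta x,(1-\theta)y\}$. The corresponding mixture of $\sigma$ and $\tau$ attains this bound. The least loss is therefore $xy/(x+y)$, read as zero if $x=y=0$. Lemma 2.1 gives one function $\theta(\lambda)$ such that, in both models,

$$\max\{\theta x,(1-\theta)y\}\le\frac{xy}{x+y}+\delta.\tag{7}$$

*Locating the extreme ratio.* For $k\in\{1/3,2/3\}$, put $E_k=(1-k)y-kx$. Suppose $\theta\le k$ and $E_k>0$. Then (7) gives $yE_k/(x+y)\le\delta$, and $y/(x+y)>k\ge1/3$. Hence $\theta\le k$ implies $E_k\le3\delta$. Symmetrically, $\theta\ge k$ implies $E_k\ge-3\delta$.

At the endpoints, (7) gives $\theta(1/4)\le2\delta$ and $\theta(4)\ge1-2\delta$. Define $\lambda_k=\inf\{\lambda:\theta(\lambda)\ge k\}$, so that $\lambda_{1/3}\le\lambda_{2/3}$. The point $\lambda_k$ lies in the closures of both $\{\theta\ge k\}$ and $\{\theta<k\}$. Since $E_k$ is continuous in $\lambda$, we have $|E_k(\lambda_k)|\le3\delta$ in both models.

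We can drop the positive parts at a cost of $O(\delta)$. If $\lambda_kr>1$, then $x=0$ and so $y\le9\delta$. In that case $\lambda_kr\le\lambda_k/\rho\le(1-9\delta)^{-1}\le1+18\delta$. The case $\rho/\lambda_k>1$ is symmetric. In both models, therefore,

$$(1-k)(1-\rho/\lambda_k)-k(1-\lambda_kr)=O(\delta).$$

Subtracting the two equations gives

$$\rho_M-\rho_N=\frac{k\lambda_k^2}{1-k}\,(r_M-r_N)+O(\delta).$$

The coefficients for $k=2/3$ and $k=1/3$ differ by $2\lambda_{2/3}^2-\lambda_{1/3}^2/2\ge3/32$. Hence $|r_M-r_N|=O(\delta)$.

*Joint images under two plans.* For arbitrary payoffs $\alpha,\beta$ of a common horizon, let

$$b=\min_{p\in\mathcal Q_{M,o}}\bigl(p^\sigma[\alpha]-p^\tau[\beta]\bigr)\in[-1,1].$$

Take $A=(4+\alpha)/6$ and $B=(4+\beta+b)/6$. Then $r_M=1$, so $r_N\ge1-O(\delta)$. It follows that $f^\sigma[\alpha]-f^\tau[\beta]\ge b-O(\delta)$ for every $f\in\mathcal Q_{N,o}$. This holds for all $\alpha,\beta$. By the minimax theorem, each such $f$ has a $p\in\mathcal Q_{M,o}$ with

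$$\operatorname{TV}(f^\sigma,p^\sigma)+\operatorname{TV}(f^\tau,p^\tau)=O(\delta)\tag{8}$$

at the given horizon. The same statement holds with the models exchanged.

*Assembling the images.* Let $\sigma_+$ and $\sigma_-$ repeat $a_+$ and $a_-$, respectively. Since $M$ is separating, the mixture weights of $p\in\mathcal Q_{M,o}$ are a linear function of $p^{\sigma_+}$ at horizon $n$, and also of $p^{\sigma_-}$. Thus, for either sign and a constant $C$ depending only on $M$,

$$d(p,p')\le C\operatorname{TV}(p^{\sigma_\pm},p'^{\,\sigma_\pm})\qquad(p,p'\in\mathcal Q_{M,o}),\tag{9}$$

with the right side taken at horizon $n$.

Fix $f\in\mathcal Q_{N,o}$, and choose $p_f$ by (8) for the pair $(\sigma_+,\sigma_-)$ at horizon $n$. Take any deterministic plan $\tau$ and any horizon $T\ge n$. Pair $\tau$ with one of $\sigma_\pm$ that has a different first action, and let $p$ be given by (8). Under that constant plan, both $p$ and $p_f$ are within $O(\delta)$ of $f$ at horizon $n$. So (9) gives $d(p,p_f)=O_M(\delta)$, and hence

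$$\operatorname{TV}(f^\tau,p_f^\tau)=O_M(\delta),$$

uniformly in $\tau$ and $T$. This total variation is linear in the plan weights, so deterministic plans attain $d_T$. Therefore $d(f,p_f)=O_M(\delta)$.

Conversely, given $p\in\mathcal Q_{M,o}$, (8) supplies an $f\in\mathcal Q_{N,o}$ that is within $O(\delta)$ of $p$ under $\sigma_+$ at horizon $n$. Then (9) gives $d(p,p_f)=O_M(\delta)$, and so $d(p,f)=O_M(\delta)$. $\square$
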